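# Greedy Diffusion LMS with Colored Inputs: Sharp Tolerances and the Price of Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The greedy diffusion LMS (GreeDi–LMS) algorithm of Chouvardas, Mileounis, Kalouptsidis and Theodoridis learns an $s$-sparse vector over a network, and is known to identify the support when the inputs are white. This paper determines how much input color it tolerates, as measured by the restricted isometry constant $\delta$ of the input covariances. Its batch relatives converge whenever $\delta<1/3$. We show that GreeDi–LMS has no such guarantee. With step size $\mu$ and accurate moments, a single node tolerates $\delta$ of order $\sqrt{\mu+1/s}$, whereas a network tolerates, in the worst case, only $\mu+1/s$. For small step sizes the two tolerances are asymptotic to $1/\sqrt s$ and $1/(\sqrt2\,s)$. In particular, a network can fail although each of its nodes would succeed alone. The results carry over to the stochastic algorithm, for a single node with a small step size and for networks of large sensor clusters. Finally, a warm–started variant is shown to have a steady–state error of order $\mu$ on every network whenever $\delta<1/\sqrt3$.

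**Index Terms**—Adaptive filters, colored inputs, diffusion networks, greedy algorithms, restricted isometry property.

## I. Introduction

Echo paths and multipath channels are described by long impulse responses with few active taps. The signals that excite them, such as speech, are rarely white, and sensors at different locations see different input spectra. A sparse adaptive filter that runs over a network should therefore tolerate some input color.

Sparsity can be brought into the diffusion LMS algorithm [1] by a convex penalty [2], which introduces a bias, or by a greedy choice of the support. In batch operation, greedy methods tolerate a fixed amount of correlation, whatever the sparsity level. Hard Thresholding Pursuit converges when the restricted isometry constant satisfies $\delta_{3s}<1/\sqrt3$ [3]. Its distributed version, DiHaT, converges when $\delta_{3s}<1/3$ [4], and Zaki *et al.* proved the same bound when only estimates are exchanged [5]. Related guarantees for distributed iterative hard thresholding appear in [6], [7].

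Less is known about online operation. Following the centralized scheme of [8], Chouvardas *et al.* [4] introduced GreeDi–LMS, which keeps the support selection of DiHaT and replaces least squares by one LMS step. Their results on support identification and unbiasedness assume exactly white inputs. Their error inequality [4, Thm. 3] does involve restricted isometry constants, but it is not a contraction for small step sizes. We know of no convergence guarantee or counterexample for colored inputs.

This paper asks how far from white the inputs may be. One would expect a constant tolerance, since the selection rule is that of DiHaT. Instead, the tolerance is of order $\sqrt{\mu+1/s}$ for one node, and cooperation squares it. We also find both leading constants for small step sizes.

The loss arises because a deselected tap is erased at once, while a newly selected tap grows slowly from zero. At a single node, one false tap can leave $s-1$ places for $s$ true taps, which are then erased in turn. In a network, weak taps that are erased at different nodes are resupplied by the neighbors, and pruning removes a strong new tap in their favor.

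Two known effects are related. The scale $1/\sqrt s$ also governs a wrong first selection by Orthogonal Matching Pursuit, and our single–node example borrows from [9] the use of one false regressor that is correlated with all the true ones. Small step sizes are known to create spurious fixed points of iterative hard thresholding [10], which parallels the term $\mu$ in the network tolerance. Our proofs use the selection inequality of [3], the dyadic argument of Rademacher and Menshov [11], and averaging as in [12].

Section II states the problem, and Section III reduces it to a deterministic recursion. Section IV determines the tolerances, and Section V presents the warm–started variant. The proofs are collected in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. The $i$th entry, or tap, of $x$ is $[x]_i$. For an index set $U$, the vector $[x]_U$ agrees with $x$ on $U$ and vanishes elsewhere. The set $\operatorname{supp}_s(x)$ consists of $s$ indices of largest magnitude, with ties broken by a fixed rule.

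## II. Problem Formulation

A network of $N$ nodes estimates $h_*\in\mathbb R^m$ from pairs $(y,a)$ that obey
$$y=a^Th_*+v. \tag{1}$$
At each time $n$, node $k$ receives $L$ pairs. Let $\hat R_k(n)$ and $\hat p_k(n)$ be the averages of $aa^T$ and $ay$ over these pairs. Statistics are combined with weights $b_{r,k}$ and estimates with weights $c_{r,k}$. Both are nonnegative and sum to one over $r$.

### A. The GreeDi–LMS Algorithm

Table I gives the algorithm in the setting analyzed in [4]: the forgetting factor is one, and the proxy step size is that of [4, Lemma 1].

**Table I: GreeDi–LMS at node $k$, started from $h_k(0)=0$**

| Step | Operation | Role |
|---|---|---|
| 1 | $\bar R_k(n)=\frac1n\sum_{t\le n}\sum_r b_{r,k}\hat R_r(t)$, and likewise $\bar p_k(n)$ | Accumulate |
| 2 | $u_k(n)=x+\frac{m}{\operatorname{tr}\bar R_k(n)}\big(\bar p_k(n)-\bar R_k(n)x\big)$, where $x=h_k(n-1)$, rescaled to unit norm if its norm exceeds $D$ | Form the proxy |
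| 3 | $T_k(n)=\operatorname{supp}_s(u_k(n))$, $\ z_k(n)=[h_k(n-1)]_{T_k(n)}$ | Select |
| 4 | $\psi_k(n)=z_k(n)+\mu[\hat p_k(n)-\hat R_k(n)z_k(n)]_{T_k(n)}$ | Adapt |
| 5 | $\tilde h_k(n)=\sum_r c_{r,k}\psi_r(n)$ | Combine |
| 6 | $h_k(n)=[\tilde h_k(n)]_{\operatorname{supp}_s(\tilde h_k(n))}$ | Prune |

*Remark 1:* The algorithm of [4] has $L=1$, but every $L$ is a special case of it. Replace each node by a cluster of $L$ sensors and use the weights $b_{r,k}/L$ and $c_{r,k}/L$. The sensors of a cluster then share one estimate, which follows Table I.

### B. Colored Inputs

**Assumptions 1:**

1. The vector $h_*$ has support $S$, with $|S|\le s<m$. Moreover, $0<\mu\le1$ and, as in [4], $D>2\|h_*\|+1$.
2. The input covariance of node $k$ is $R_k=I+E_k$. The matrix $E_k$ has zero diagonal, and its principal submatrices of order at most $3s$ have norm at most $\delta$.

These assumptions hold throughout. White inputs correspond to $\delta=0$. All our counterexamples satisfy the stronger bound $\|E_k\|\le\delta$.

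Two data models will be used.

- **Gaussian model:** All regressors and noise samples are independent. At node $k$, $a\sim\mathcal N(0,R_k)$, and $v$ is centered Gaussian with variance at most $\sigma^2$.
- **Ergodic model** ($N=L=1$): With probability one, the time averages of $aa^T$ and $av$ tend to $R$ and $0$, and those of $v^2$ stay bounded.

The node index is omitted when $N=1$.

## III. Learning with Accurate Moments

Put $\bar E_k=\sum_r b_{r,k}E_r$. An *$\eta$-run* is a sequence generated by Table I with Steps 2 and 4 replaced by
$$u_k(n)=h_*+\bar E_k\big(h_*-h_k(n-1)\big)+\xi_k(n), \tag{2}$$
$$\psi_k(n)=(1-\mu)z_k(n)+\mu\big[h_*+E_k(h_*-z_k(n))+\omega_k(n)\big]_{T_k(n)}, \tag{3}$$
where $\xi_k(n)$ and $\omega_k(n)$ are arbitrary vectors of norm at most $\eta$. A $0$-run is GreeDi–LMS supplied with the true moments. The next lemma connects runs with the stochastic algorithm.

**Lemma 1:** Let $\delta\le1/3$.

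(a) Every $\eta$-run satisfies $\|h_k(n)\|\le2\|h_*\|+3\eta/2$.

(b) In the Gaussian model, for each $\eta\in(0,1/3]$ there is $c>0$ with the following property. For all large $L$, with probability at least $1-e^{-cL}$, the first $e^{cL}$ iterations of Table I are those of an $\eta$-run.

(c) In the ergodic model, let $\eta\in(0,1/3]$. With probability one there is $n_0$ such that, for each $\tau>0$ and all sufficiently small $\mu$, some $\eta$-run started at time $n_0$ stays within $\eta$ of $h(n)$ for $n_0\le n\le\tau/\mu$.

Appendix A contains the proof.

## IV. Convergence Analysis

### A. Sufficient Conditions

**Theorem 1:** Let $0<\delta\le1/3$, and suppose that one of the following holds:

(i) $\delta<1/(\sqrt2\,s+\sqrt s+3)$;

(ii) $\delta\le\mu/5$;

(iii) $N=1$ and $\delta^2\le\mu/5$;

(iv) $N=1$ and $\delta<1/\min\{\sqrt{2s}+2,\ \sqrt s+4\log_2s+7\}$.

Then there are $C,c>0$, depending only on $s$ and $\delta$, such that every $\eta$-run satisfies
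$$\max_k\|h_k(n)-h_*\|\le C\big(e^{-c\mu n}\|h_*\|+\eta\big). \tag{4}$$

Appendix B contains the proof. No condition is placed on the topology or on the dynamic range of $h_*$. If $|S|=s$ and $\eta$ is small, then (2) and (4) show that every node selects $S$ after $O(1/\mu)$ iterations.

### B. Failure of a Single Node

**Theorem 2:** Let $N=1$ and $\delta\le1/3$. Suppose that an integer $q\le s$ and a number $\mu_0>0$ satisfy
$$\delta\sqrt q\,(1-\mu_0q)>1. \tag{5}$$
Then there are a covariance $R$, numbers $\kappa,\eta_0>0$, and an $s$-sparse $h_*$ whose first $q$ taps equal one, with the following property. For $\mu\le\mu_0$ and $\eta\le\eta_0$, every $\eta$-run selects a false tap at every iteration, and
$$0\le[h(n)]_i\le\mu q+2\eta/\kappa<1,\qquad i\le q,\ n\ge0. \tag{6}$$

Appendix C contains the proof. In this example the filter always erases the tap that it has learned best.

Lemma 1(c) turns Theorems 1 and 2 into a threshold for the stochastic algorithm in the ergodic model. Under condition (iv), with probability one,
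$$\lim_{\tau\to\infty}\limsup_{\mu\to0}\|h(\lfloor\tau/\mu\rfloor)-h_*\|=0 .$$
If instead $1/\sqrt s<\delta\le1/3$, the example with $q=s$ gives, with probability one and for every $\tau>0$,
$$\liminf_{\mu\to0}\|h(\lfloor\tau/\mu\rfloor)-h_*\|\ge\|h_*\| .$$
The estimate is then no better than the zero vector.

### C. Failure of a Network

**Theorem 3:** Let $s\ge5$, $0<\rho\le\gamma\le1/2$ and $\sqrt2\rho<\delta\le1/3$. Suppose that
$$\frac\mu\gamma<\rho,\qquad \frac\mu\gamma+\frac1{s-3}<(2-\gamma)\rho. \tag{7}$$
Then there are a network of $s-2$ nodes with symmetric positive weights $b_{r,k}=c_{r,k}$, covariances $R_k$, an $s$-sparse $h_*$ and $\eta>0$ with the following property. In every $\eta$-run, every node estimates the second largest tap of $h_*$ as exactly zero at all times.

Appendix D contains the proof. By Remark 1 and Lemma 1(b), the algorithm of [4] with independent Gaussian data on $(s-2)L$ sensors misses this tap, with high probability, for a time exponential in $L$. This happens even without measurement noise.

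### D. The Tolerance to Color

Let $\delta_{\rm net}(s,\mu)$ be the supremum of all $\delta\le1/3$ for which every $0$-run satisfying Assumptions 1 converges to $h_*$ at every node. Let $\delta_{\rm one}(s,\mu)$ be the same quantity with $N=1$. The preceding theorems combine into our main result.

**Theorem 4:** For all $s\ge1$ and $0<\mu\le1$, with $\lambda=\mu+1/s$,
$$\frac{\sqrt\lambda}5\le\delta_{\rm one}\le3\sqrt\lambda,\qquad \frac{\lambda}{11}\le\delta_{\rm net}\le3\lambda .$$
If $s\to\infty$ and $\mu s\to0$, then
$$\delta_{\rm one}=\frac{1+o(1)}{\sqrt s},\qquad \delta_{\rm net}=\frac{1+o(1)}{\sqrt2\,s}.$$

Appendix E contains the proof. For $\delta_{\rm net}<\delta<\delta_{\rm one}$, there is a network that fails although each of its nodes converges once its links are cut.

*Remark 2:* The gap is caused by differences of color between the nodes. If all $R_k$ coincide, a $0$-run of the network is that of a single node.

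*Remark 3:* The network tolerance is established for accurate moments, and hence for large clusters. Pruning compares entries of order $\mu$, so in a small network with $L=1$ the gradient noise matters however small $\mu$ is. We do not determine the tolerance in that case.

## V. A Warm–Started Variant

The proxy already provides an approximate value for every selected tap. Using these values removes both failures. Let $L=1$, and modify Table I as follows.

- **Proxy:** Step 6 is omitted. Step 2 uses $x=\tilde h_k(n-1)$ and the statistics of time $n-1$, with $\tilde h_k(0)=u_k(1)=0$.
- **Warm start:** If $\tilde h_k(n-1)$ vanishes outside $T_k(n)$, set $z_k(n)=\tilde h_k(n-1)$. Otherwise, set $z_k(n)=[u_k(n)]_{T_k(n)}$.
- **Output:** After Step 4, $\psi_k(n)$ is projected onto the ball of radius $D$ about the origin. It serves as the estimate of node $k$.

The estimates that are exchanged remain $s$-sparse. While the selected supports agree and stay fixed, the variant performs ordinary diffusion LMS on that support, apart from the projection.

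**Theorem 5:** In the Gaussian model, let $\delta<1/\sqrt3$ and $\mu\le(1-\sqrt3\delta)/(6s)$. On every network, the variant satisfies
$$\limsup_{n\to\infty}\max_k\mathbb E\|\psi_k(n)-h_*\|^2\le\frac{\mu s\sigma^2}{1-\sqrt3\,\delta}.$$

Appendix F contains the proof. The condition on $\delta$ is that of [3]. For comparison, a single LMS filter that is told the support has an error of about $\mu s\sigma^2/2$.

## VI. Conclusions

GreeDi–LMS does not inherit the constant restricted isometry guarantee of its batch counterpart. Its tolerance to color was determined up to absolute constants for all sparsity levels and step sizes, and with sharp leading constants for small step sizes. In the worst case, cooperation squares the tolerance. A warm start from the proxy restores a tolerance independent of the sparsity, the step size and the network. The sharp tolerances for Toeplitz covariances, and for the small networks of Remark 3, remain open.

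## Appendix A: Proof of Lemma 1

*(a)* Put $X=2\|h_*\|+3\eta/2$, and suppose that all $\|h_k(n-1)\|\le X$. Then $\|z_k(n)\|\le X$, and the restricted vector in (3) has norm at most $\|h_*\|+(\|h_*\|+X)/3+\eta=X$. Convex combinations and pruning preserve the bound.

*(b)* The entries of $\hat R_k(n)-R_k$ and $\hat p_k(n)-\hat R_k(n)h_*$ are averages of $L$ independent, centered, subexponential variables. Fix $\eta'>0$. By Bernstein's inequality, there is $c'>0$ such that, for large $L$, both norms are at most $\eta'$ with probability at least $1-e^{-c'L}$. With $c=c'/3$, a union bound covers all nodes and all $n\le e^{cL}$.

On this event the same bounds hold for the averages in Step 1, and the trace factor in Step 2 is $1+O(\eta')$. While the estimates have norm at most $D$, Steps 2 and 4 therefore have the forms (2) and (3) with errors $O(\eta')$. Choose $\eta'$ so that these errors are at most $\eta$. By (a) and induction, the estimates do stay below $D$.

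*(c)* Fix a sample path on which the time averages behave as assumed. Choose $n_0$ so that, for $n>n_0$, Step 2 has the form (2) with $\|\xi(n)\|\le\eta/2$ whenever $\|h(n-1)\|\le D$. Step 4 has the form (3) with
$$\omega(n)=\big(a(n)a(n)^T-R\big)(h_*-z(n))+a(n)v(n).$$
Whichever supports are selected,
$$\|h(n)\|\le\exp\Big(\mu\sum_{t\le n}\|a(t)\|^2\Big)\,\mu\sum_{t\le n}\|a(t)\|\,|y(t)| .$$
Hence, as $\mu\to0$, we have $h(n_0)\to0$, and $h(n)$ stays bounded for $n\le\tau/\mu$. The total $\ell_1$ length of the LMS increments up to time $\tau/\mu$ is then bounded too. Each erasure in Step 3 lowers the $\ell_1$ norm by exactly its own length. The total length of the erasures is thus at most that of the increments, so $z$ has bounded total variation, uniformly in small $\mu$.

The partial sums of $aa^T-R$ and of $av$ are $o(n)$. Summation by parts now gives
$$\Omega:=\max_{n\le\tau/\mu}\Big\|\mu\sum_{t\le n}\omega(t)\Big\|\to0\qquad(\mu\to0).$$

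Define $h'(n_0)=0$ and $h'(n)=[h'(n-1)+\mu R(h_*-z(n))]_{T(n)}$. Then
$$h(n)-h'(n)=[h(n-1)-h'(n-1)+\mu\omega(n)]_{T(n)} .$$
Each entry of this difference is at most $\|h(n_0)\|+2\Omega$ in magnitude, which tends to zero.

As long as $\|h(n-1)\|\le D$, the sequence $h'$ satisfies (2) and (3) with the errors
$$\xi(n)+E\big(h'(n-1)-h(n-1)\big),\qquad R\,[h'(n-1)-h(n-1)]_{T(n)} .$$
For small $\mu$, both have norm at most $\eta$, and so does $h(n)-h'(n)$. Part (a) then gives $\|h(n)\|\le2\|h_*\|+5\eta/2<D$, which continues the induction. ∎

## Appendix B: Proof of Theorem 1

Pruning alone can increase the error. The first lemma shows that the next selection pays for this increase in the $\ell_1$ norm.

**Lemma 2:** Let $x\in\mathbb R^m$, $U=\operatorname{supp}_s(x)$ and $|T|=s$. If $g$ is supported in $T$, then $\|[x]_{U\cap T}-g\|_1\le\|x-g\|_1$.

*Proof:* Erasing the entries in $T\setminus U$ raises the distance by at most $\|[x]_{T\setminus U}\|_1$. Erasing those outside $T$ lowers it by at least $\|[x]_{U\setminus T}\|_1$. The sets $T\setminus U$ and $U\setminus T$ have equal size, and the entries in $U$ are the largest. ∎

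The second lemma is a form of the Rademacher–Menshov inequality. Put $\Lambda=1+\log_2s$.

**Lemma 3:** Let $x$ be $s$-sparse, and let $\mathcal A$ be a family of index sets that is totally ordered by inclusion. Then
$$\Big(\sum_{i\in S}\max_{A\in\mathcal A}\big[E[x]_A\big]_i^2\Big)^{1/2}\le\Lambda\delta\|x\| .$$

*Proof:* Order the support of $x$ so that each $A$ meets it in an initial segment. Such a segment is a disjoint union of dyadic blocks, with at most one block of each length, and there are at most $\Lambda$ lengths. The blocks $B$ of a fixed length are disjoint, so
$$\sum_{i\in S}\max_B\big[E[x]_B\big]_i^2\le\sum_B\delta^2\|[x]_B\|^2\le\delta^2\|x\|^2 .$$
Apply the triangle inequality over the lengths. ∎

### Reduction to one window

Let $\mathcal E(n)$ be the largest of the numbers $\|h_*-h_k(n)\|$ and $\|h_*-z_k(n+1)\|$ over all $k$. Suppose that $\mathcal E(n)\le\epsilon$ for all $n\ge n_0$. We will show that, for all $W\ge0$,
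$$\mathcal E(n_0+W)\le\big(\vartheta+Ce^{-\mu W/2}\big)\epsilon+C\eta, \tag{8}$$
where $\vartheta<1$ and $C$ depend only on $s$ and $\delta$.

This proves the theorem. By Lemma 1(a), we may start with $n_0=0$ and $\epsilon=3\|h_*\|+3\eta/2$. Choose $\tau$ with $\vartheta+Ce^{-\tau/2}<1$, and apply (8) every $\lceil\tau/\mu\rceil$ iterations.

Put $\Delta=\delta\epsilon+\eta$. Fix $n>n_0$ and a node, and abbreviate $T=T_k(n)$ and $u=u_k(n)$. Define
$$w_k(n)=[E_k(h_*-z_k(n))+\omega_k(n)]_T .$$
Assumption 1.2 also holds for $\bar E_k$, by convexity. Hence
$$\|w_k(n)\|\le\Delta,\qquad\|[u-h_*]_{S\cup T}\|\le\Delta .$$
Pair each $i\in S\setminus T$ with a distinct $j\in T\setminus S$. Since $|[u]_i|\le|[u]_j|$, we obtain, as in [3],
$$|[h_*]_i|\le|[u-h_*]_i|+|[u-h_*]_j|,\qquad\|[h_*]_{T^c}\|\le\sqrt2\Delta. \tag{9}$$
We will also use
$$h_*-\psi_k(n)=[h_*]_{T^c}+(1-\mu)[h_*-h_k(n-1)]_T-\mu w_k(n). \tag{10}$$
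Finally, with $X(n)=\max_k\|h_*-h_k(n)\|$, inequality (9) gives
$$\mathcal E(n)^2\le X(n)^2+2\Delta^2,\qquad n\ge n_0. \tag{11}$$

### Condition (i)

Let $P$ be the set of taps with $|[h_*]_i|>\sqrt2\Delta$. By (9), every node selects all of $P$ after time $n_0$. Moreover,
$$\|[h_*]_{P^c}\|_1\le\sqrt2\,s\Delta,\qquad\|[h_*]_{P^c}\|\le\sqrt{2s}\,\Delta .$$
Define
$$Y(n)=\max_k\|z_k(n+1)-[h_*]_P\|_1,\qquad Z(n)=\max_k\|[h_k(n)]_{P^c}\| .$$
Apply Lemma 2 with $x=\tilde h_k(n)$, $T=T_k(n+1)$ and $g=[h_*]_P$. Together with convexity and (3), it gives
$$Y(n)\le\max_r\|\psi_r(n)-[h_*]_P\|_1\le(1-\mu)Y(n-1)+\mu(\sqrt2\,s+\sqrt s)\Delta .$$
Erasing entries cannot increase $Z$, so
$$Z(n)\le(1-\mu)Z(n-1)+\mu(\sqrt{2s}+1)\Delta .$$
The initial values satisfy $Y(n_0)\le\sqrt{2s}\,\epsilon+\sqrt2\,s\Delta$ and $Z(n_0)\le\epsilon+\sqrt{2s}\,\Delta$.

The vectors $h_k(n)$ and $z_k(n+1)$ agree on $P$. Splitting the error between $P$ and $P^c$ therefore gives $\mathcal E^2\le Y^2+(Z+\sqrt{2s}\,\Delta)^2$. Since
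$$(\sqrt2\,s+\sqrt s)^2+(2\sqrt{2s}+1)^2\le(\sqrt2\,s+\sqrt s+3)^2,$$
we obtain (8) with $\vartheta=(\sqrt2\,s+\sqrt s+3)\delta$.

### Condition (ii)

By (3) and induction,
$$\|[\tilde h_k(n)]_{S^c}\|\le\Delta+(1-\mu)^{n-n_0}\epsilon .$$
The pruned entries in $S$ can be paired with distinct retained entries outside $S$ that are at least as large. Hence pruning adds at most $\|[\tilde h_k(n)]_{S^c}\|$ to the error. By (9) and (10),
$$X(n)\le(1-\mu)X(n-1)+(\sqrt2+\mu+1)\Delta+(1-\mu)^{n-n_0}\epsilon .$$
Iterating and using (11) gives
$$\mathcal E(n_0+W)\le\frac{(1+\sqrt2)(1+\mu)}\mu\Delta+(W+1)(1-\mu)^W\epsilon .$$
The last coefficient is at most $(2/\mu)e^{-\mu W/2}$, and $1/\mu\le1/(5\delta)$. Thus (8) holds with $\vartheta=2(1+\sqrt2)/5<1$.

### Condition (iii)

Here $h(n)=\psi(n)$. The first term of (10) is orthogonal to the others, so
$$X(n)^2\le2\Delta^2+(1-\mu)X(n-1)^2+\mu\Delta^2 .$$
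By (11), $\mathcal E(n_0+W)^2\le(2/\mu+3)\Delta^2+(1-\mu)^W\epsilon^2$. Thus (8) holds with $\vartheta^2=2/5+1/3$.

### Condition (iv)

Write $e(r)=h_*-h(r)$, and fix $n=n_0+W$. For $t\ge0$, let $F_t$ be the set of taps that are not selected at some time in $[n-t,n]\cap(n_0,n]$.

Unroll (10) for each tap back to its last erasure, or back to $n_0$ if there is none. A tap last erased at time $n-j$ contributes $(1-\mu)^j[h_*]_i$, and $(1-\mu)^j=\sum_{t\ge j}\mu(1-\mu)^t$. Therefore
$$X(n)\le(1-\mu)^W\epsilon+\Delta+\sum_{t\ge0}\mu(1-\mu)^t\|[h_*]_{F_t}\|. \tag{12}$$
By (9), $\|[h_*]_{F_t}\|\le\sqrt{2s}\,\Delta$. With (11), this gives (8) with $\vartheta=(\sqrt{2s}+2)\delta$.

For the other bound we may assume $\sqrt s\,\delta\le1$. Put $n_1=\max\{n-t-1,n_0\}$, and let $M$ be the vector with entries
$$M_i=\max_{n_1\le r<n}|[Ee(r)]_i|,\qquad i\in S .$$
By (2) and (9), every $i\in S\cap F_t$ satisfies $|[h_*]_i|\le M_i+\eta+\Delta$. Hence
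$$\|[h_*]_{F_t}\|\le\|M\|+\sqrt s\,(\Delta+\eta). \tag{13}$$

Let $A(j,r)=T(j)\cap\dots\cap T(r)$, with an empty intersection containing all taps. Let $g(j)=[h_*-z(j)]_{T(j)}+w(j)$. Then
$$e(r)=e(n_1)+[h(n_1)]_{A(n_1+1,r)^c}-\mu\sum_{j=n_1+1}^r[g(j)]_{A(j,r)} .$$
As $r$ varies, each term after the first is a fixed $s$-sparse vector restricted to a nested family of sets. These vectors satisfy
$$\|[h(n_1)]_{F_t}\|\le\epsilon+\sqrt{2s}\,\Delta\le(1+\sqrt2)\epsilon+\sqrt{2s}\,\eta,\qquad\|g(j)\|\le\tfrac43\epsilon+\eta .$$
At most $t$ values of $j$ occur. Lemma 3 now yields
$$\|M\|\le\delta\epsilon\Big(1+\Lambda\big(1+\sqrt2+\tfrac43\mu t\big)\Big)+C\eta(1+\mu t).$$
Substitute this into (13) and (12), and use $\sum_t\mu(1-\mu)^t\mu t\le1$. The result is
$$X(n)\le(\sqrt s+2+4\Lambda)\delta\epsilon+(1-\mu)^W\epsilon+C\eta .$$
By (11), inequality (8) holds with $\vartheta=(\sqrt s+4\log_2s+7)\delta$. ∎

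## Appendix C: Proof of Theorem 2

Condition (5) forces $q\ge10$. It also allows us to choose $\theta\in(\mu_0q,1)$ and $\rho,\kappa>0$ such that
$$\rho q(1-\theta)>1,\qquad\rho\sqrt q+\kappa q\le\delta .$$
Let $Q=\{1,\dots,q\}$ and $\mathsf f=s+1$. Let $h_*$ equal $1$ on $Q$ and $2$ on $\{q+1,\dots,s\}$. The nonzero entries of $E$ are
$$[E]_{i\mathsf f}=[E]_{\mathsf fi}=\rho,\qquad[E]_{ij}=-\kappa,\qquad i,j\in Q,\ i\ne j .$$
Then $\|E\|\le\rho\sqrt q+\kappa q\le\delta$. Take $\eta_0$ small enough that $\mu_0q+2\eta_0/\kappa\le\theta$ and that the strict inequalities below hold.

We prove by induction that (6) holds and that $0\le[h(n)]_{\mathsf f}\le\rho q+\eta$. Let $x$ satisfy these bounds, and put $t=h_*+E(h_*-x)$. Then
$$[t]_{\mathsf f}=\rho\sum_{j\in Q}(1-[x]_j),\qquad[t]_i=1-\rho[x]_{\mathsf f}-\kappa\sum_{j\in Q\setminus\{i\}}(1-[x]_j),\quad i\in Q .$$
The first value lies in $[\rho q(1-\theta),\rho q]$. Since $\rho^2q+\kappa q\le1/3$, the second lies in $[2/3-\rho\eta,\ 1-\kappa(1-\theta)]$. After a perturbation of size at most $\eta$:

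- the entries on $Q$ lie in $(1/2,1)$;
- the entries $q+1,\dots,s+1$ exceed $1$;
- all other entries are smaller than $1/2$ in magnitude.

Apply this with $x=h(n-1)$. It shows that $T(n)=\{1,\dots,s+1\}\setminus\{i\}$ for some $i\in Q$. Since $[t]_i-[t]_j=\kappa([x]_j-[x]_i)$ on $Q$, the erased tap satisfies
$$[h(n-1)]_i\ge\max_{j\in Q}[h(n-1)]_j-2\eta/\kappa. \tag{14}$$

Next, apply it with $x=z(n)$. By (3), the bounds at $\mathsf f$ persist. The taps in $Q$ stay nonnegative and grow by at most $\mu$ per iteration.

It remains to prove the upper bound in (6). Fix $j\in Q$. If $n\le q$, or if $j$ was erased in the last $q$ iterations, then $[h(n)]_j\le\mu q$. Otherwise, these $q$ erasures fell on $q-1$ taps, so some tap $i$ was erased at two times $n-q<n_1<n_2\le n$. Then $[h(n_2-1)]_i\le\mu(n_2-1-n_1)$, and (14) at time $n_2$ gives
$$[h(n)]_j\le\mu(n_2-1-n_1)+2\eta/\kappa+\mu(n-n_2+1)\le\mu q+2\eta/\kappa .$$
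This completes the induction. ∎

## Appendix D: Proof of Theorem 3

### Construction

Put $N=s-2$, $K=1/\gamma$ and $p=\gamma/(s-3)$. Each node gives weight $1-\gamma$ to itself and weight $p$ to every other node. By (7), we can choose $\beta$ with
$$\max\{\rho,\ K(\mu+p)\}<\beta<(2-\gamma)\rho. \tag{15}$$
Note that $\rho<1/4$, $\beta<1/2$, $p<1-\gamma$ and $K\mu<\rho$.

Call the taps $1,\dots,N$ *weak*. Name three further taps $\mathsf d$ (dominant), $\mathsf b$ (blocked) and $\mathsf f$ (false), and put $J=\{1,\dots,N,\mathsf f\}$. For a small $\kappa>0$, let $h_*$ equal $\beta$ on the weak taps, $1$ at $\mathsf b$, and $H=K/\kappa$ at $\mathsf d$. Up to symmetry, the nonzero entries of $E_k$ are
$$[E_k]_{\mathsf{bf}}=\rho,\qquad[E_k]_{\mathsf bk}=-\rho,\qquad[E_k]_{\mathsf dj}=\kappa\quad(j\in J).$$
Thus $\|E_k\|\le\sqrt2\rho+\kappa\sqrt s$. We take $\kappa$ and $\eta$ small enough that this is at most $\delta$, that $H\ge K+3$ and $\kappa s(K+1)+\eta\le1$, and that the strict inequalities used below survive errors of size $\kappa+2\eta$.

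We prove the following by induction, at every node $k$.

1. The vector $h_k(n)$ is supported in $J\cup\{\mathsf d\}$. Its entries lie in $[0,K+1]$ on $J$ and in $[0,H+1]$ at $\mathsf d$.
2. For $n\ge1$, its entry at $\mathsf f$ is at least $K\mu$, and its entries at weak taps $j\ne k$ are at least $(1-p)K\mu$.

The first statement implies the theorem, and it holds at $n=0$. Assume both statements at time $n-1$.

### Selection

Put $\iota=\kappa(H-[h_k(n-1)]_{\mathsf d})$, which lies in $[-\kappa,K]$. Call the vector inside the brackets in (3) the *target*. Up to an error $\eta$, the proxy has the entries shown below. So does the target, provided that $\mathsf d$ is selected.

| Tap | Proxy | Target |
|---|---|---|
| $k$ | $\beta-(1-\gamma)\rho+\iota$ | $\beta-\rho+\iota$ |
| weak $j\ne k$ | $\beta-p\rho+\iota$ | $\beta+\iota$ |
| $\mathsf f$ | $\rho+\iota$ | $\rho+\iota$ |

At $\mathsf d$, both lie in $[H-1,H+1]$. Outside $J\cup\{\mathsf d,\mathsf b\}$, the proxy has magnitude at most $\eta$.

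By (15), the proxy exceeds $\eta$ on the $s$ taps of $J\cup\{\mathsf d\}$, and among these it is smallest at $k$. Hence $T_k(n)$ is $J\cup\{\mathsf d,\mathsf b\}$ with either $\mathsf b$ or $k$ removed. In particular, $\mathsf d$ is selected.

### Adaptation

The targets lie in $[0,K+1]$ on $J$. Thus $\psi_k(n)$ obeys the interval bounds of statement 1 on $J\cup\{\mathsf d\}$. We claim that
$$[\psi_k(n)]_j\ge K\mu,\qquad j\in(J\cup\{\mathsf d\})\setminus\{k\}. \tag{16}$$
At $\mathsf d$, this follows from $H-1\ge K$. For $n=1$, it follows on $J$ from $\iota=K$. For $n\ge2$, statement 2 gives
$$[\psi_k(n)]_j\ge(1-\mu)(1-p)K\mu+\mu(\beta-\kappa-\eta)\ge K\mu$$
at weak taps $j\neq k$, by (15). It also gives
$$[\psi_k(n)]_{\mathsf f}\ge(1-\mu)K\mu+\mu(\rho-\kappa-\eta)\ge K\mu .$$

If $\mathsf b$ is selected, then $k$ is erased. Up to $\eta$, the target at $\mathsf b$ is then $1-\rho([z_k(n)]_{\mathsf f}+\beta)$. Since $\rho K\le1$, this number lies in $[-1/2,\ 1-\rho\beta]$. Tap $\mathsf b$ starts the step at zero. Therefore, whether or not it is selected,
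$$|[\psi_k(n)]_{\mathsf b}|<\mu. \tag{17}$$

### Combination and pruning

By (16) and nonnegativity, the entries of $\tilde h_k(n)$ are at least:

- $K\mu$ at $\mathsf d$ and $\mathsf f$;
- $(1-p)K\mu$ at weak taps $j\ne k$;
- $(N-1)pK\mu=\mu$ at tap $k$.

These $s$ entries are all at least $\mu$. By (17), the only other possibly nonzero entry, at $\mathsf b$, has magnitude below $\mu$. Pruning therefore retains exactly $J\cup\{\mathsf d\}$, and both statements hold at time $n$. ∎

## Appendix E: Proof of Theorem 4

*Lower bounds.* If $\delta=\lambda/11$, then $\mu\ge5\delta$ or $\delta<1/(6s)$. Thus condition (ii) or (i) of Theorem 1 holds. If $\delta=\sqrt\lambda/5$, then $\mu\ge5\delta^2$ or $\delta^2<1/(20s)$, so (iii) or (iv) holds for $N=1$. Both values of $\delta$ are below $1/3$. The asymptotic lower bounds follow from (i) and (iv).

*Upper bounds for one node.* We may assume that $\delta=3\sqrt\lambda<1/3$. Take $q=\lfloor1/(2\lambda)\rfloor$. Then $q\le s$, $\mu q<1/2$ and $q\lambda>4/9$, so (5) holds with $\mu_0=\mu$. In the asymptotic regime, the choice $q=s$ gives $\delta_{\rm one}\le1/(\sqrt s\,(1-\mu s))$.

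*Upper bounds for networks.* We may assume that $\delta=3\lambda<1/3$, so that $s>9$. Theorem 3 then applies with $\gamma=1/2$ and $\rho=2\lambda$.

In the asymptotic regime, fix $\varepsilon\in(0,1)$ and take
$$\gamma=\sqrt{\mu s}+\frac1s,\qquad\rho=\frac{1+\varepsilon}{2s}.$$
Then $\rho\le\gamma\to0$ and $\mu/\gamma=o(1/s)$, so (7) eventually holds. Hence $\delta_{\rm net}\le(1+\varepsilon)/(\sqrt2\,s)$. ∎

## Appendix F: Proof of Theorem 5

All estimates have norm at most $D$. By the strong law of large numbers, the proxy has the form (2), with $\tilde h_k(n-1)$ in place of $h_k(n-1)$ and with $\xi_k(n)\to0$ almost surely. Below, $o(1)$ denotes a quantity that tends to zero almost surely.

Fix $k$ and $n$, and condition on the data up to time $n-1$. This determines $u=u_k(n)$, $T=T_k(n)$ and $z=z_k(n)$. Put
$$\epsilon^2=\sum_r c_{r,k}\|h_*-\psi_r(n-1)\|^2 .$$
Each $\psi_r(n-1)$ is $s$-sparse. Applying Assumption 1.2 to each term of the combination gives $\|[u-h_*]_{S\cup T}\|\le\delta\epsilon+o(1)$. As in (9), it follows that $\|[h_*]_{T^c}\|\le\sqrt2\delta\epsilon+o(1)$. Consequently,
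$$\|h_*-[u]_T\|\le\sqrt3\delta\epsilon+o(1).$$
We also have $\|h_*-\tilde h_k(n-1)\|\le\epsilon$. In both cases of the warm start, $z$ is therefore supported in $T$, and $e=h_*-z$ satisfies $\|e\|\le\epsilon+o(1)$.

Before the projection, the LMS output has conditional mean $(1-\mu)z+\mu[h_*+E_ke]_T$. Moreover,
$$\|h_*-[h_*+E_ke]_T\|^2=\|[h_*]_{T^c}\|^2+\|[E_ke]_T\|^2\le3\delta^2\epsilon^2+o(1).$$
With $\alpha=1-\sqrt3\delta$, the conditional mean is thus within $(1-\mu\alpha)\epsilon+o(1)$ of $h_*$. By the Gaussian fourth moment formula, the total conditional variance is at most
$$\mu^2\sum_{i\in T}\mathbb E\big[[a]_i^2(a^Te+v)^2\big]\le\mu^2s\,(3e^TR_ke+\sigma^2)\le\mu^2s\,(5\epsilon^2+\sigma^2)+o(1).$$

The projection cannot increase the distance to $h_*$. The step size condition gives $(1-\mu\alpha)^2+5\mu^2s\le1-\mu\alpha$. Therefore
$$\mathbb E\big[\|h_*-\psi_k(n)\|^2\mid\text{past}\big]\le(1-\mu\alpha)\epsilon^2+\mu^2s\sigma^2+o(1).$$
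The left side is at most $4D^2$, so the remainder can be taken bounded, and its expectation tends to zero. Taking expectations, the maximum over $k$ and the upper limit in $n$ yields the bound $\mu s\sigma^2/\alpha$. ∎
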